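\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\newcommand{\w}{\boldsymbol w}
\newcommand{\z}{\boldsymbol z}
\newcommand{\g}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}

\begin{document}

\title{Two Clocks: A Short Convergence Proof for Asynchronous Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous Split Federated Learning (SFL) allows a server to train the top part of a model without waiting for the slowest of the clients that train the bottom part.
The two parts then advance at different rates, which complicates the analysis.
The convergence theorem of CoASFL (Cheng \textit{et al.}, 2026) handles this with three displacement estimates and two gradient deviation estimates.
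We prove the same theorem with one estimate of each kind.
Specifically, we assign each model state a pair of clocks, so that one triangle inequality covers the client models, the server model and the aggregated model.
We also write both updates as averages over one set of client--server interactions, so that the two deviation bounds become a single formula.
The assumptions and constants are unchanged, and the learning rate is unrestricted.
The proof also gives a sharper deviation term at no extra cost.
\end{abstract}

\begin{IEEEkeywords}
Split Federated Learning, Asynchronous Training, Nonconvex Optimization, Convergence Analysis.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{E}{dge} devices often hold useful data but lack the resources to train a large model.
Split Federated Learning (SFL) therefore keeps only a bottom model on each client and moves the top model to a server \cite{thapa}.
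Since clients differ in speed, asynchronous variants let the server proceed with the activations that have already arrived \cite{gas,coasfl}.

However, asynchrony makes convergence harder to establish.
Clients contribute unequally, and each gradient is evaluated at a pair of models that have taken different numbers of steps.
Cheng \textit{et al.} capture both effects in the convergence theorem of their framework CoASFL \cite[Theorem~1]{coasfl}.
Their proof, the only one known to us, follows the architecture of the system.
It analyzes the top model by server steps, the bottom model by clients, and the size of the aggregated update in a further lemma.

We show that these cases need not be separated.
Our contributions are the following:
\begin{itemize}
\item We observe that the aggregated model has the same form as the states visited inside a round, so one inequality bounds the displacement of all of them.
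\item We derive the bottom and top deviation bounds together, as one expression averaged under two distributions.
\item We obtain a self-contained proof of the full theorem, which also sharpens its deviation term.
\end{itemize}

Section~\ref{sec:prelim} describes the training process, and Section~\ref{sec:design} sets up the two observations.
Section~\ref{sec:conv} states and proves the theorem.
Section~\ref{sec:eval} compares the two proofs, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion} closes.

\section{Background and Motivation}\label{sec:prelim}

\subsection{Asynchronous Split Federated Learning}
We use the setting of \cite{coasfl}.
A server and $N$ clients train a model $\w=[\w_b,\w_p]$, and $s\in\{b,p\}$ indexes its bottom and top partitions.
Let $\nabla F_{s,i}(\w)$ be the gradient of the loss of client $i$ with respect to partition $s$, evaluated at the joint state $\w$.
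The objective $F$ has gradient $[\nabla F_b,\nabla F_p]$, where $\nabla F_s=N^{-1}\sum_i\nabla F_{s,i}$.

Round $h$ starts from $\w^h$, with $\w^0$ fixed.
We omit the superscript $h$ from the other quantities of a round when no confusion can arise.
The \emph{schedule} of the round is a sequence $S^1,\dots,S^R$ of nonempty client sets, in which client $i$ appears $\tau_i\ge1$ times, at positions $r_{i,1}<\dots<r_{i,\tau_i}$.
We call a triple $e=(i,k,r)$ with $r=r_{i,k}$ an \emph{interaction}.
In any expression involving $e$, the letters $i,k,r$ denote its coordinates.

Initially $\w_{b,i}^{(0)}=\w_b^h$ for every $i$, and $\w_p^{(0)}=\w_p^h$.
Interaction $e$ uses a fresh batch to compute the stochastic gradients $\g_{s,e}=\widetilde\nabla F_{s,i}(\z_e)$ at the state $\z_e=[\w_{b,i}^{(k-1)},\w_p^{(r-1)}]$.
With equal batch sizes and learning rate $\eta>0$, the updates are
\begin{equation}\label{eq:updates}
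\begin{aligned}
\w_{b,i}^{(k)}&=\w_{b,i}^{(k-1)}-\eta\,\g_{b,e},\\
\w_p^{(r)}&=\w_p^{(r-1)}-\frac{\eta}{|S^r|}\sum_{e\text{ at position }r}\g_{p,e},\\
\w^{h+1}&=\Big[\sum_i\widetilde A_i\w_{b,i}^{(\tau_i)},\ \w_p^{(R)}\Big].
\end{aligned}
\end{equation}
The aggregation weights $\widetilde A_i\ge0$ sum to one and are determined by the schedule.
The theorem is expressed through the statistics
\begin{equation}\label{eq:stats}
\begin{aligned}
\gamma&=\sum_i\widetilde A_i\tau_i,&
\pi_i&=\frac1R\sum_{r:\,i\in S^r}\frac1{|S^r|},\\
\rho_i&=\frac{\widetilde A_i\tau_i}{\gamma},&
\zeta_i&=\frac1{\tau_i}\sum_{k=1}^{\tau_i}(r_{i,k}-k).
\end{aligned}
\end{equation}
CoASFL selects $S^r$ from the buffered clients by label distribution and participation, and takes $\widetilde A_i\propto\tau_i/[(\tau_i+1)(1+\zeta_i/R)]$.
Neither choice matters below.

\subsection{Discussion}
The proof in \cite{coasfl} bounds separately how far a client model, the server model and the aggregated model move from $\w^h$.
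Yet each of them moves by a nonnegative combination of stochastic gradients.
That proof also bounds the gradient deviation once for each partition.
Yet $\g_{b,e}$ and $\g_{p,e}$ are evaluated at the same state, and only their weights in Eq.~\eqref{eq:updates} differ.
This suggests organizing the analysis by interactions.

\section{Proof Design}\label{sec:design}

\subsection{Interaction Averaging}
For a scalar or vector $x_e$ attached to each interaction, define
\begin{equation}\label{eq:means}
\M_b[x_e]=\sum_e\frac{\rho_i}{\tau_i}\,x_e,
\qquad
\M_p[x_e]=\sum_e\frac{x_e}{R\,|S^r|}.
\end{equation}
Both are means under probability distributions on the interactions.
Under $\M_b$, the client $i$ has distribution $\rho$, and given $i$, the index $k$ is uniform on $\{1,\dots,\tau_i\}$.
Under $\M_p$, the client has distribution $\pi$, and the position $r$ is uniform on $\{1,\dots,R\}$.
Put $m_b=\gamma$ and $m_p=R$.
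Adding up the steps in Eq.~\eqref{eq:updates} gives, for both partitions,
\begin{equation}\label{eq:round}
\w_s^{h+1}=\w_s^h-\eta\,m_s\,\M_s[\g_{s,e}].
\end{equation}

\subsection{State Clocks}
We say that a state $\z$ has \emph{clocks} $(t_b,t_p)$ if, for each $s$, we can write $\z_s=\w_s^h-\eta\sum_e c_{s,e}\g_{s,e}$ with coefficients $c_{s,e}\ge0$ that are determined by the schedule and sum to $t_s$.
By Eq.~\eqref{eq:updates}, the state $\z_e$ has clocks $(k-1,r-1)$.
By Eq.~\eqref{eq:round}, the aggregated model $\w^{h+1}$ has clocks $(m_b,m_p)$.

\section{Convergence Analysis}\label{sec:conv}
The hypotheses are those of \cite{coasfl}.
Each is imposed for all $i$, $s$ and $\w$.

\begin{assumption}\label{ass:smooth}
\textit{(Smoothness).}
The maps $\nabla F$ and $\nabla F_{s,i}$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:unbiased}
\textit{(Unbiased Sampling).}
$\E\,\widetilde\nabla F_{s,i}(\w)=\nabla F_{s,i}(\w)$.
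\end{assumption}

\begin{assumption}\label{ass:moment}
\textit{(Bounded Second Moment).}
$\E\|\widetilde\nabla F_{s,i}(\w)\|^2\le\sigma_s^2$.
\end{assumption}

As in \cite{coasfl}, the schedule is independent of the sampling, and $\E_h$ is the expectation given $\w^h$ and the schedule.
Since each batch is fresh, the last two assumptions give $\E_h\g_{s,e}=\E_h\nabla F_{s,i}(\z_e)$ and $\E_h\|\g_{s,e}\|^2\le\sigma_s^2$.

\begin{lemma}\label{lem:clock}
Every state $\z$ with clocks $(t_b,t_p)$ satisfies
\begin{equation}\label{eq:clock}
\E_h\|\z-\w^h\|^2\le\eta^2\big(t_b^2\sigma_b^2+t_p^2\sigma_p^2\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
In the norm $(\E_h\|\cdot\|^2)^{1/2}$, each $\g_{s,e}$ has length at most $\sigma_s$, so $\z_s-\w_s^h$ has length at most $\eta t_s\sigma_s$ by the triangle inequality.
Square and add over $s$.
\end{IEEEproof}

The deviation bounds of \cite{coasfl} for round $h$ are
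\begin{equation}\label{eq:B}
\begin{aligned}
B_b={}&\Big\|\sum_i\Big(\rho_i-\frac1N\Big)\nabla F_{b,i}(\w^h)\Big\|\\
&+L\eta\Big[\sigma_p\sum_i\rho_i\zeta_i
 +\frac{\sigma_b+\sigma_p}2\sum_i\rho_i(\tau_i-1)\Big],\\
B_p={}&\Big\|\sum_i\Big(\pi_i-\frac1N\Big)\nabla F_{p,i}(\w^h)\Big\|\\
&+L\eta\Big[\sigma_b\sum_i\pi_i(\tau_i-1)+\frac{\sigma_p(R-1)}2\Big].
\end{aligned}
\end{equation}

\begin{theorem}[Cheng \textit{et al.} \cite{coasfl}]\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:moment} hold and $F\ge F_{\inf}$.
Then, for every $\eta>0$ and $H\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
&\frac1H\sum_{h=0}^{H-1}\E\Big[\gamma^h\|\nabla F_b(\w^h)\|^2+R^h\|\nabla F_p(\w^h)\|^2\Big]\\
&\quad\le\frac{2[F(\w^0)-F_{\inf}]}{\eta H}\\
&\qquad+\frac1H\sum_{h=0}^{H-1}\E\Big[\gamma^h(B_b^h)^2+R^h(B_p^h)^2\Big]\\
&\qquad+\frac{L\eta}H\sum_{h=0}^{H-1}\E\Big[(\gamma^h)^2\sigma_b^2+(R^h)^2\sigma_p^2\Big].
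\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
All terms of Eq.~\eqref{eq:main} are nonnegative, so we may fix the schedule and average over it at the end.
Every expectation below is then finite, by Lemma~\ref{lem:clock} and smoothness.

In round $h$, let $\bu_s=\nabla F_s(\w^h)$ and $\bv_s=\M_s[\E_h\g_{s,e}]=\M_s[\E_h\nabla F_{s,i}(\z_e)]$.
Lemma~\ref{lem:clock} at $\z_e$ gives $\E_h\|\z_e-\w^h\|\le\eta[\sigma_b(k-1)+\sigma_p(r-1)]$.
Replacing $\z_e$ by $\w^h$ in $\bv_s$ and using Assumption~\ref{ass:smooth}, we get
\begin{equation}\label{eq:deviation}
\begin{aligned}
\|\bv_s-\bu_s\|\le{}&\big\|\M_s[\nabla F_{s,i}(\w^h)]-\bu_s\big\|\\
&+L\eta\,\M_s\big[\sigma_b(k-1)+\sigma_p(r-1)\big]\le B_s.
\end{aligned}
\end{equation}
The last step only evaluates the means.
The norm is the first term of $B_s$, because $i$ has distribution $\rho$ or $\pi$.
For $s=b$, write $r-1=(r-k)+(k-1)$ and use $\M_b[r-k]=\sum_i\rho_i\zeta_i$ and $\M_b[k-1]=\frac12\sum_i\rho_i(\tau_i-1)$.
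For $s=p$, use $k\le\tau_i$ and $\M_p[r-1]=\frac12(R-1)$.

Since $\nabla F$ is $L$-Lipschitz, we have $F(\z)\le F(\w)+\langle\nabla F(\w),\z-\w\rangle+\frac L2\|\z-\w\|^2$ for all $\w,\z$ \cite[Lemma~1.2.3]{nesterov}.
Hence Eq.~\eqref{eq:round} and Lemma~\ref{lem:clock} at $\w^{h+1}$ give
\begin{equation}\label{eq:descent}
\begin{aligned}
&\frac2\eta\,\E_h\big[F(\w^{h+1})-F(\w^h)\big]\\
&\quad\le\sum_s\Big[-2m_s\langle\bu_s,\bv_s\rangle+L\eta\,m_s^2\sigma_s^2\Big]\\
&\quad\le\sum_s\Big[m_s\big(B_s^2-\|\bu_s\|^2\big)+L\eta\,m_s^2\sigma_s^2\Big],
\end{aligned}
\end{equation}
where the last line uses $-2\langle\bu,\bv\rangle\le\|\bv-\bu\|^2-\|\bu\|^2$ and Eq.~\eqref{eq:deviation}.
Take expectations and sum over $0\le h<H$.
The left side telescopes to at least $\frac2\eta[F_{\inf}-F(\w^0)]$.
Rearranging and dividing by $H$ yields Eq.~\eqref{eq:main}.
\end{IEEEproof}

The proof explains the shape of the bound.
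The two brackets in Eq.~\eqref{eq:B} come from the clocks at an average interaction, and the last term of Eq.~\eqref{eq:main} comes from the clocks at the end of the round.
The progress gap $\zeta_i$ is the mean difference between the two clocks over the interactions of client $i$.

\section{Evaluation}\label{sec:eval}

\subsection{Overall Comparison}
Table~\ref{tab:compare} counts the estimates derived in each proof.
Lemma~\ref{lem:clock} replaces both parameter deviation bounds in \cite[Lemma~1]{coasfl} and the Jensen computation that proves \cite[Lemma~2]{coasfl}.
Eq.~\eqref{eq:deviation} replaces the two nested sums that bound the top and bottom gradient deviations, together with the step that combines them.
The closing descent and telescoping argument is standard and is common to both proofs.

\begin{table}[t]
\caption{Estimates derived in the two proofs.}
\label{tab:compare}
\centering
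\begin{tabular}{lcc}
\toprule
& Cheng \textit{et al.} \cite{coasfl} & This paper\\
\midrule
Displacement estimates & 3 & 1\\
Gradient deviation estimates & 2 & 1\\
Descent estimates & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Effect on the Constants}
Lemma~\ref{lem:clock} bounds $\E_h\|\z_e-\w^h\|$ by the square root of the right side of Eq.~\eqref{eq:clock}, which we enlarged only to match Eq.~\eqref{eq:B}.
If we keep the square root, the same proof gives Theorem~\ref{thm:main} with each $B_s$ replaced by
\begin{equation}\label{eq:sharp}
\begin{aligned}
\widehat B_s={}&\big\|\M_s[\nabla F_{s,i}(\w^h)]-\nabla F_s(\w^h)\big\|\\
&+L\eta\,\M_s\Big[\sqrt{\sigma_b^2(k-1)^2+\sigma_p^2(r-1)^2}\,\Big]\le B_s.
\end{aligned}
\end{equation}
For instance, suppose that every $S^r$ contains all clients, $\widetilde A_i=1/N$, and $\sigma_b=\sigma_p=\sigma$.
Then $k=r$, $\gamma=R$, and the norm terms vanish.
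With $D=L\eta\sigma(R-1)$, we have $B_b=D$ and $B_p=3D/2$, whereas $\widehat B_b=\widehat B_p=D/\sqrt2$.
The deviation term of the round thus falls from $\frac{13}4RD^2$ to $RD^2$.

\section{Related Work}\label{sec:related}
Summing a descent inequality to bound mean-square gradients is the classical approach to nonconvex stochastic gradient descent (SGD) \cite{ghadimi}.
Ajalloeian and Stich \cite{biased} carry it out for biased gradients, and Eq.~\eqref{eq:descent} is a two-partition analogue of their descent lemma.
Their statement has one step size for all coordinates and requires it to be at most $1/L$, so it does not apply directly here.
Controlling drift through a second-moment bound is likewise standard for local SGD, as in Stich \cite{stich} and Yu \textit{et al.} \cite[Lemma~1]{yu}.
Lemma~\ref{lem:clock} is a weighted version of that estimate.

Several studies treat a whole round as one gradient step.
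FedNova \cite{fednova} writes the update as an effective number of steps times a normalized average of gradients, which is the form of Eq.~\eqref{eq:round}.
Mahran \textit{et al.} \cite{rescaled} take a similar view of a cycle of asynchronous SGD.
For split models, Han \textit{et al.} \cite{han} analyze the server and client sides separately, while a recent study of generalization \cite{cut} writes the displacements of both sides as sums over one chronological index.

The closest work is \cite{coasfl}, to which the theorem, the quantities in Eqs.~\eqref{eq:stats} and~\eqref{eq:B}, and the round-by-round descent strategy are due.
None of the inequalities we use is new.
Our contribution is to derive their five estimates from two, by means of clocks and interaction averages.

\section{Conclusion}\label{sec:conclusion}
We have proved the convergence theorem of CoASFL at full strength from one displacement estimate and one deviation estimate.
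The argument treats the two model partitions alike, applies to any aggregation weights determined by the schedule, and gives the sharper bounds in Eq.~\eqref{eq:sharp}.

\begin{thebibliography}{99}

\bibitem{thapa}
C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.

\bibitem{gas}
J.~Yang and Y.~Liu, ``GAS: Generative activation-aided asynchronous split federated learning,'' in \emph{Proc. AAAI}, 2025.

\bibitem{coasfl}
J.~Cheng, Y.~Liao, H.~Xu, Y.~Xu, and Z.~Xie, ``CoASFL: Coupled consistency optimization for asynchronous split federated learning,'' arXiv:2610.26992, 2026.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

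\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.

\bibitem{yu}
H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019.

\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{rescaled}
A.~Mahran, A.~Maranjyan, and P.~Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434, 2026.

\bibitem{han}
P.~Han, C.~Huang, G.~Tian, M.~Tang, and X.~Liu, ``Convergence analysis of split federated learning on heterogeneous data,'' arXiv:2402.15166, 2024.

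\bibitem{cut}
``How cut layers and protocols shape the generalization of split learning,'' arXiv:2612.36372, 2026.

\end{thebibliography}

\end{document}
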